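# A Reduction from Online Markov Decision Processes with Known Mixing Dynamics to Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning along a single trajectory of a finite Markov decision process (MDP) whose transition probabilities are known and whose stationary policies all mix in $\tau$ steps. An oblivious adversary takes the reward functions from an arbitrary known class, and the feedback is of the bandit type. We compare this problem with a stochastic bandit that has no dynamics. Its arms are the policies, a pull returns one fresh sample from the stationary distribution, and the reward functions are drawn i.i.d. from the class.

Suppose that this bandit can be learned with regret $Cn^\alpha$ at all horizons $n\le T$, where $C\ge1$ and $1/2\le\alpha<1$. We prove that the MDP can then be learned with regret $\tilde{\mathcal O}(C(\tau\kappa)^{1-\alpha}T^\alpha)$, where $\kappa$ is a logarithmic covering number of the policies. A converse holds when the reference class consists of all deterministic policies. The main step is to show that the bandit can be solved, even against an adversary, with slowly moving mixed strategies. For $\alpha=1/2$ and constant $C$, the factor $\sqrt{\tau\kappa}$ is necessary. If $\kappa$ is unrestricted, then even $\sqrt n$ regret in the adversarial bandit gives only $\tilde\Theta(T^{2/3})$ regret in the worst MDP. We make no claim of computational efficiency.

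## 1 Introduction

We consider an agent that controls a finite MDP with known dynamics while the reward function changes at every step. The reward functions are fixed in advance, but are otherwise arbitrary members of a known class. The agent sees the rewards that it collects, possibly with side observations, and it is never reset. Its regret is measured against the best stationary policy in a reference class.

Neu et al. (2010) proved a regret bound of order $T^{2/3}(\ln T)^{1/3}$ for this problem when the rewards are unrestricted, the policies mix uniformly fast, and all stationary probabilities are at least some $\beta>0$. They expected that the true rate would agree with that of the ordinary bandit problem. Behind this expectation lies a general question: *do mixing dynamics ever make a bandit problem harder?* The question matters most when the MDP is large, so that learning has to rely on structure in the rewards.

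We answer it for every reward class. To an MDP we attach its *stationary bandit*, in which choosing a policy yields one independent sample from its stationary distribution. Assuming known dynamics and uniform mixing, we prove the following.

- A regret bound $Cn^\alpha$, with $1/2\le\alpha<1$, for the stationary bandit with i.i.d. reward functions transfers to the MDP with adversarial ones. The price is a factor $(\tau\kappa)^{1-\alpha}$ and logarithms of $T$. Here $\kappa$ is essentially the logarithm of the number of policies needed to contain a near-optimal one for every mixture of reward functions. The sizes of the state and action spaces do not otherwise enter, and neither does $\beta$ (Theorem 1).
- When the reference class consists of all deterministic policies, bounds also transfer back. The four problems obtained by choosing between bandit and MDP, and between i.i.d. and adversarial rewards, then have the same rates up to factors polynomial in $\tau$, $\kappa$ and $\ln T$ (Theorem 2).
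- Without a bound on $\kappa$, mixing dynamics do make the problem harder. The exponent $\alpha$ of the adversarial bandit becomes exactly $1/(2-\alpha)$ in the worst case (Theorem 3). For $\alpha=1/2$ this is the exponent $2/3$ of Neu et al. (2010).

The study of online MDPs begins with Even-Dar et al. (2009), who treated full information. Neu et al. (2014) improved the bandit bound above to $\tilde{\mathcal O}(\sqrt T)$, still depending on $\beta$, and Dick et al. (2014) developed mirror descent over stationary distributions. Each of these analyses takes a particular update rule and verifies that it changes the policy slowly. For a general reward class there is no such rule to start from.

Without mixing, the question has a known answer. Dekel et al. (2014) proved a $T^{2/3}$ lower bound for communicating MDPs, and Dai et al. (2022) matched the exponent under a mild additional assumption. Near-optimal bounds are now available for tabular episodic problems, even with unknown transitions (Li and Tsuchiya, 2026; Zhang, 2026), but these use resets.

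The general reduction known so far is the mini-batching of Arora et al. (2012), which turns the exponent $\alpha$ into $1/(2-\alpha)$. Reductions that keep the exponent have needed special structure. Cassel and Koren (2020) use smooth convex losses, and Buyukkalayci et al. (2026) treat linear bandits with Markovian contexts. Bhatia and Sridharan (2020) give general bounds for learning with dynamics under full information, in which stability remains as a separate term.

For problems without dynamics, the closest work is that of Foster et al. (2022). Building on Lattimore and György (2021) and Foster et al. (2021), they show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the class. Their algorithm solves a new saddle-point problem in every round, and nothing keeps consecutive solutions close. Our main technical result (Proposition 1) removes this obstacle without assuming any continuity of the solutions.

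Section 2 defines the problem and Section 3 states the mixing assumption. Section 4 contains the algorithm and the theorems. The upper bounds are proved in Section 5 and the lower bounds in the Appendix.

## 2 Problem definition

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions, and let $P(x'|x,a)$ be a known transition kernel. A stationary policy $\pi(a|x)$ induces a transition matrix $P^\pi$ on $\mathcal X$. We write $\Delta(S)$ for the distributions on a set $S$, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. The letter $c$ without a subscript denotes an absolute constant.

### 2.1 Online learning with a reward class

Let $\mathcal Y$ be a finite set of signals, where signal $y$ carries a known reward $r(y)\in[0,1]$. A *reward model* is a kernel $z(y|x,a)$, with mean reward $r_z(x,a)=\sum_y z(y|x,a)r(y)$. A signal may consist of the reward alone or may contain more. Real-valued rewards are covered, because the agent can replace each reward by a coin flip with the same mean.

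The agent knows a class $\mathcal Z$ of reward models. The adversary fixes $z_1,\dots,z_T\in\mathcal Z$ and an initial distribution. At time $t$ the agent sees $x_t$, chooses $a_t$, sees $y_t\sim z_t(\cdot|x_t,a_t)$ and earns $r(y_t)$. The next state is drawn independently from $P(\cdot|x_t,a_t)$.

Let $\hat R_T$ be the agent's expected total reward, and let $R_T^\pi$ be that of policy $\pi$ from the same initial distribution. Given a finite set $\Pi$ of stationary policies, the regret is
$$\hat L_T=\max_{\pi\in\Pi}R_T^\pi-\hat R_T .$$
We write $L_T$ for its minimax value.

The difference $R_T^\pi-\hat R_T$ is affine in each $z_t$ separately. Replacing $\mathcal Z$ by its closed convex hull therefore leaves $L_T$ unchanged, and **we take $\mathcal Z$ to be closed and convex from now on**. A constant sequence in the hull corresponds to drawing members of the original class i.i.d. We write $L_T^{\rm iid}$ for the minimax regret over constant sequences.

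## 3 Assumptions

The following is assumed throughout.

**Assumption A1.** *There is an integer $\tau\ge1$ such that, for every stationary policy $\pi$, any two rows of $(P^\pi)^\tau$ are within total variation distance $1/e$.*

This follows from the one-step contraction assumed by Even-Dar et al. (2009) and Neu et al. (2010), with their mixing time rounded up. It implies that each policy has a unique stationary distribution $\mu^\pi$, and that
$$\mathrm{TV}\big(\nu(P^\pi)^t,\nu'(P^\pi)^t\big)\le e^{-\lfloor t/\tau\rfloor}\,\mathrm{TV}(\nu,\nu'),\qquad \sum_{t\ge0}e^{-\lfloor t/\tau\rfloor}\le2\tau. \tag{1}$$
Stationary probabilities may be zero.

## 4 Learning in online MDPs with a general reward class

We first define the stationary bandit and recall why slow changes matter. We then give the algorithm and the results.

### 4.1 Preliminaries

For $p\in\Delta(\Pi)$ and $z\in\mathcal Z$, put
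$$\mu_p(x,a)=\sum_\pi p(\pi)\mu^\pi(x)\pi(a|x),\qquad \rho_z(p)=\sum_{x,a}\mu_p(x,a)r_z(x,a),\qquad \rho_z^*=\max_{\pi\in\Pi}\rho_z(\pi),$$
where a policy is identified with the point mass on it. Let $\pi_p(a|x)$ be the conditional distribution of the action under $\mu_p$, taken to be uniform at states of probability zero. The balance equations
$$\sum_{a'}\mu(x',a')=\sum_{x,a}\mu(x,a)P(x'|x,a) \tag{2}$$
are linear. Hence $\mu_p$ is the stationary state-action distribution of $\pi_p$.

We use two standard facts about unichain MDPs (Puterman, 1994, Chapter 8). Let $\Pi_{\rm det}$ be the set of all deterministic policies, and suppose that $\Pi=\Pi_{\rm det}$. First, every distribution satisfying (2) equals $\mu_p$ for some $p$. Second, for each $z$ there is a function $v_z$ with
$$\rho_z^*+v_z(x)=\max_a\Big\{r_z(x,a)+\sum_{x'}P(x'|x,a)v_z(x')\Big\}. \tag{3}$$
Up to an additive constant, $v_z$ is the bias of a policy attaining the maximum. By (1), its values lie in an interval of length $2\tau$. The first fact and (1) also show that the regret against all stationary policies exceeds the regret against $\Pi_{\rm det}$ by at most $4\tau$.

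The **stationary bandit** is played in rounds $k=0,\dots,n-1$ against a fixed sequence $z_0,\dots,z_{n-1}\in\mathcal Z$. In round $k$ a *learner* chooses $p_k\in\Delta(\Pi)$ and observes a fresh triple $o_k=(x,a,y)$ with distribution
$$M_{z_k,p_k}(x,a,y)=\mu_{p_k}(x,a)\,z_k(y|x,a).$$
Its regret is $\max_\pi\mathbb E\sum_k[\rho_{z_k}(\pi)-\rho_{z_k}(p_k)]$. Let $B_n$ be the minimax regret, and let $B_n^{\rm iid}\le B_n$ be the minimax regret over constant sequences. All four minimax values are attained, by compactness.

A learner has **movement** at most $V$ if $\sum_k\mathrm{TV}(p_{k-1},p_k)\le V$ for every sequence of observations. Movement concerns the mixed strategies, so it differs from the number of switches between arms.

Finally, fix $T\ge2$. Let $\Pi_0$ be a smallest subset of $\Pi$ such that
$$\max_{i\in\Pi_0}\rho_z(i)\ge\rho_z^*-T^{-1/2}\quad\text{for all }z\in\mathcal Z,$$
and put $K=|\Pi_0|$ and $\kappa=1+\ln K$.

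### 4.2 A previous result for unrestricted rewards

Suppose that the agent follows $\pi_{\bar p_t}$ at time $t$, and write $\rho_t=\rho_{z_t}$. Following Even-Dar et al. (2009), we split the regret as
$$R_T^\pi-\hat R_T=\Big(R_T^\pi-\sum_t\rho_t(\pi)\Big)+\sum_t\mathbb E\big[\rho_t(\pi)-\rho_t(\bar p_t)\big]+\Big(\sum_t\mathbb E\rho_t(\bar p_t)-\hat R_T\Big). \tag{4}$$
By (1), the first term is at most $2\tau$. The second resembles a bandit regret. The third is small if the policies change slowly.

Neu et al. (2010) handle the second term by delaying each update until the chain has mixed. With learning rate $\eta$ and exploration rate $\gamma$, they bound the change of the policy in one step by a multiple of $\eta/\gamma$. Balancing $1/\eta+\gamma T+\eta T/\gamma$ gives their exponent $2/3$. We keep the delay, and construct a learner whose movement obeys the same bound as its regret.

### 4.3 The algorithm

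The algorithm has two parts. Algorithm 1 is a slowly moving learner for the stationary bandit, and Algorithm 2 runs a learner inside the MDP.

Algorithm 1 uses a map $\phi:\Delta(\Pi_0)\to\Delta(\Pi)$ that turns a belief about the best policy into a good exploration distribution. This map comes from a minimax theorem and may be discontinuous. The belief $q_k$ may also jump. Two devices deal with these difficulties.

First, a slow distribution $u_k$ pursues $q_k$, and the update of $q_k$ is charged for the distance between them. The charge is similar in spirit to the distance penalty of Cutkosky and Orabona (2018).

Second, $u_k$ is written exactly as a mixture of $m+1$ distributions. Component $j$ has weight proportional to $2^j$ and changes only once in $2^j$ rounds, so the light components correct the lag of the heavy ones. We apply $\phi$ to each component separately.

For an integer $m\ge0$ and $0\le j\le m$, define
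$$\eta=2^{-m-2},\qquad w_j=\frac{2^j}{2^{m+1}-1},\qquad c_j=\sum_{l=j+1}^m w_l .$$
Then $\sum_jw_j=1$ and $2^{j-m-1}\le w_j\le2^{j-m}$. For every $j\ge0$, write $k_j=2^j\lfloor k/2^j\rfloor$.

> **Algorithm 1** A slowly moving learner.
>
> Let $u_0=q_0$ be uniform on $\Pi_0$, and let $\phi$ be the map of Lemma 4. For $k=0,\dots,n-1$:
>
> 1. For $j=0,\dots,m$, set $v_{k,j}=u_{k_j}+\dfrac{c_j}{w_j}\,(u_{k_j}-u_{k_{j+1}})$.
> 2. Choose $p_k=\sum_jw_j\phi(v_{k,j})$ and observe $o_k$.
> 3. Set $g_k(i)=\mathbb I\{q_k(i)>u_k(i)\}$ and $u_{k+1}(i)\propto u_k(i)e^{\eta g_k(i)}$.
> 4. Set $q_{k+1}=Q_k(\cdot|o_k)$, where $Q_k$ is the kernel of Lemma 6.

Algorithm 2 combines the delay of Neu et al. (2010) with the random update schedule used by Cassel and Koren (2020). Put
$$N=\tau\lceil2\ln T\rceil,\qquad W=2N+1 .$$

> **Algorithm 2** Running a learner in the MDP.
>
> Start a learner with horizon $n=\lfloor T/W\rfloor$, and put its first choice $p_0$ in force. For $t=1,\dots,T$:
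>
> 1. Draw $a_t\sim\pi_{\bar p_t}(\cdot|x_t)$, where $\bar p_t$ is the distribution in force, and observe $y_t$.
> 2. Draw an independent coin $b_t$ with $\mathbb P[b_t=1]=1/W$. Call $t$ *marked* if $t\ge W$, $b_t=1$ and $b_{t-1}=\dots=b_{t-2N}=0$.
> 3. If $t$ is marked, give $(x_t,a_t,y_t)$ to the learner. Its next choice comes into force at time $t+N+1$.

Marked times are at least $W$ apart, so there are at most $n$ of them. We set $p_n=p_{n-1}$.

### 4.4 Main results

In all statements, $C\ge1$ and $\alpha\in[1/2,1)$. The constant $C$ may depend on $T$.

**Theorem 1.** *If $B_n^{\rm iid}\le Cn^\alpha$ for all $n\le T$, then*
$$L_T\le c\,C\,(\tau\kappa)^{1-\alpha}\,T^\alpha(\ln T)^{2-\alpha}.$$

**Theorem 2.** *Let $\Pi=\Pi_{\rm det}$. If one of $B_n^{\rm iid}$, $B_n$, $L_n^{\rm iid}$, $L_n$ is at most $Cn^\alpha$ for all $n\le T$, then at horizon $T$ all four are at most*
$$c\,(C+\tau)(\tau\kappa)^{1-\alpha}\,T^\alpha(\ln T)^{2-\alpha}.$$

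The next theorem determines what survives when $\kappa$ is unrestricted. Its upper bound is the mini-batching rate of Arora et al. (2012). The new part is that this rate can be necessary even though all policies mix.

**Theorem 3.** *Let $\gamma=1/(2-\alpha)$.*

*(a) If $B_n\le Cn^\alpha$ for all $n\le T$, then $L_T\le c\,(\tau\ln T)^{1-\gamma}(CT)^\gamma$.*

*(b) For all integers $\tau\ge2$ and $T\ge12\tau C^{1/(1-\alpha)}$, there is a problem satisfying A1 with $B_n\le Cn^\alpha$ for all $n$ and $L_T\ge\tau^{1-\gamma}(CT)^\gamma/400$.*

For $\alpha=1/2$ and constant $C$, Theorem 1 is sharp up to its logarithmic factor.

**Theorem 4.** *For all integers $\tau\ge2$, $d\ge1$ and $T\ge2\tau d$, there is a problem satisfying A1 with $K\le2^d$, $B_n^{\rm iid}\le2\sqrt n$ for all $n$, and $L_T\ge\sqrt{\tau dT}/100$.*

In both lower bounds $\Pi=\Pi_{\rm det}$, and the signal is the reward alone.

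Theorem 1 turns results on stochastic bandits into results on online MDPs. Here are two examples, in which nothing beyond A1 is assumed about $P$.

**Corollary 1.**

*(a) Suppose that $r_z(x,a)=\langle\theta_z,F(x,a)\rangle$ for known features $F(x,a)\in\mathbb R^d$. Then the minimax regret against all stationary policies is at most $d^{3/2}\sqrt{\tau T}\,\mathrm{polylog}(d,T)$.*

*(b) Suppose that $\Pi=\{\pi_\theta\}$ is indexed by a finite $T^{-2}$-net of the unit ball of $\mathbb R^d$. Suppose also that each map $\theta\mapsto\rho_z(\pi_\theta)$ extends to a concave 1-Lipschitz function from the ball to $[0,1]$. Then $L_T\le d^2\sqrt{\tau T}\,\mathrm{polylog}(d,T)$.*

*Proof.* In (a), take $\Pi=\Pi_{\rm det}$. The stationary bandit is linear, with arm features $\sum_{x,a}\mu_\pi(x,a)F(x,a)$. Stochastic linear bandits with bounded rewards have regret $d\sqrt n\,\mathrm{polylog}(d,n)$ (Dani et al., 2008). The arm features lie in the unit ball of the seminorm $\sup_z|\langle\theta_z,\cdot\rangle|$, so the volume bound gives $K\le(1+2\sqrt T)^d$.

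In (b), the same bound on $K$ holds. Stochastic bandits with bounded concave rewards and subgaussian noise have regret $d^{3/2}\sqrt n\,\mathrm{polylog}(d,n)$ (Fokkema et al., 2024, Theorem 2). Run such an algorithm with rewards replaced by coin flips and queries rounded to the net. Rounding changes the law of a run by at most $1/T$ in total variation, and hence changes the regret by $\mathcal O(1)$.

Theorem 1 now gives both claims. □

Taking indicator features in (a) gives $\tilde{\mathcal O}(\sqrt T)$ regret for unrestricted rewards, with no dependence on $\beta$.

Algorithm 1 requires solving saddle-point problems whose dimension grows with $|\Pi|$, so these are statistical guarantees. We also do not know whether the full product $C\sqrt\kappa$ is necessary when both factors are large.

The upper bounds rest on two propositions.

**Proposition 1.** *Suppose that one of the following holds.*

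*(a) $B_\ell^{\rm iid}\le C\ell^\alpha$ for all $\ell\le T$. In this case put $C'=2C$.*

*(b) $\Pi=\Pi_{\rm det}$ and $L_\ell^{\rm iid}\le C\ell^\alpha$ for all $\ell\le T$. In this case put $C'=C+10\tau$.*

*Then, for every $n\le T$, there is a learner whose regret against every sequence and whose movement are both at most $c\,C'\kappa^{1-\alpha}n^\alpha\ln(2n)$.*

Every bandit problem with finitely many arms and signals is the stationary bandit of a one-state MDP. Part (a) therefore applies to all such problems.

**Proposition 2.** *Let $n=\lfloor T/W\rfloor\ge1$. If the learner has movement at most $V$ and regret at most $R$ against every sequence, then Algorithm 2 satisfies*
$$\hat L_T\le N(9R+2V+14).$$

Theorem 1 follows by combining the propositions, since $n\le T/N$ and $N\le4\tau\ln T$. If $T<W$, the trivial bound $L_T\le T\le(2N)^{1-\alpha}T^\alpha$ suffices.

Each of the four hypotheses of Theorem 2 implies (a) or (b) of Proposition 1. The same argument then bounds $L_T\ge L_T^{\rm iid}$, and Proposition 1 with $n=T$ bounds $B_T\ge B_T^{\rm iid}$.

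## 5 Analysis

### 5.1 General tools

**Lemma 1.** *A learner with regret at most $R$ against every sequence of length $n$ also has regret at most $R$ on every initial segment.*

*Proof.* Extend the segment by repeating its average, which lies in $\mathcal Z$. A best policy for the segment is optimal for this average. The added rounds therefore contribute nonnegative regret against that policy. □

For $z,\bar z\in\mathcal Z$, define
$$H_p(z,\bar z)=\sum_{x,a}\mu_p(x,a)\sum_y\Big(\sqrt{z(y|x,a)}-\sqrt{\bar z(y|x,a)}\Big)^2,$$
$$D_p(z\|\bar z)=\sum_{x,a}\mu_p(x,a)\,\mathrm{KL}\big(z(\cdot|x,a)\,\|\,\bar z(\cdot|x,a)\big).$$
Both are linear in $p$ and jointly convex in $(z,\bar z)$, and $H_p\le D_p$. We use the convention $0\cdot\infty=0$.

The next two lemmas extract a one-round inequality from the existence of a good algorithm. They are in the style of the lower bounds of Foster et al. (2021, 2023). In case (b), the information is extracted from an agent acting in the MDP.

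**Lemma 2.** *Assume the hypotheses of Proposition 1. Let $\ell\le T$, $\delta\ge C'\ell^{\alpha-1}$ and $\bar z\in\mathcal Z$. There is $p\in\Delta(\Pi)$ such that $\rho_{\bar z}^*-\rho_{\bar z}(p)\le\delta$ and, for every $z\in\mathcal Z$,*
$$H_p(z,\bar z)\le\frac1{24\ell}\quad\Longrightarrow\quad\rho_z^*\le\rho_{\bar z}^*+18\delta .$$

*Proof.* Run the assumed algorithm for $\ell$ steps against a constant model $z$. Denote its observations by $(x_t,a_t,y_t)$, $1\le t\le\ell$, and let $G=\sum_tr(y_t)$. We first show that
$$\mathbb E_z|G-\ell\rho_z^*|\le\ell\delta\quad\text{for all }z\in\mathcal Z. \tag{5}$$
The left side equals $\mathbb E_z[\ell\rho_z^*-G]+2\,\mathbb E_z(G-\ell\rho_z^*)_+$.

In case (a), the first term is at most $C\ell^\alpha$. Also, $G-\ell\rho_z^*$ is at most a sum of $\ell$ martingale differences of variance at most $1/4$. The total is thus at most $C\ell^\alpha+\sqrt\ell\le C'\ell^\alpha$.

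In case (b), the first term is at most $C\ell^\alpha+2\tau$ for every initial distribution, by (1). By (3), $G-\ell\rho_z^*$ is at most $v_z(x_1)-v_z(x_{\ell+1})$ plus the sum of the conditionally centered variables $r(y_t)+v_z(x_{t+1})$. These have range at most $3\tau$, so
$$\mathbb E_z(G-\ell\rho_z^*)_+\le2\tau+\tfrac32\tau\sqrt\ell\le4\tau\sqrt\ell .$$
The total is at most $(C+10\tau)\ell^\alpha$. This proves (5).

Next we find $p$ with
$$\mu_p(x,a)=\frac1\ell\sum_{t=1}^\ell\mathbb P_{\bar z}[x_t=x,\ a_t=a]. \tag{6}$$
In case (a), take the expected average of the learner's choices. In case (b), the law of $x_{\ell+1}$ given $x_1$, under $\bar z$, defines a Markov kernel on $\mathcal X$. Use a stationary distribution of this kernel as the initial distribution, for all models $z$. Under $\bar z$ the states $x_1$ and $x_{\ell+1}$ then have the same law. The right side of (6) therefore satisfies (2), and so equals some $\mu_p$.

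In both cases $\mathbb E_{\bar z}G=\ell\rho_{\bar z}(p)$, and (5) gives the first claim.

Now let $H_p(z,\bar z)\le1/(24\ell)$, and write $h(x,a)$ for the inner sum in the definition of $H_p$. Under $\bar z$, consider
$$Z_t=\prod_{s\le t}\sqrt{\frac{z(y_s|x_s,a_s)}{\bar z(y_s|x_s,a_s)}} .$$
Given everything that precedes $y_t$, the $t$-th factor has mean $1-h(x_t,a_t)/2$ and second moment at most one. The conditional mean of $(Z_t-1)^2$ is therefore at most $(Z_{t-1}-1)^2+Z_{t-1}h(x_t,a_t)$. Stop at the first time that $|Z_t-1|>1/2$. By (6),
$$\tfrac14\,\mathbb P_{\bar z}[Z_\ell<1/2]\le\tfrac32\,\ell H_p(z,\bar z)\le\tfrac1{16}.$$

By (5) and Markov's inequality, the event $E=\{G\le\ell(\rho_{\bar z}^*+2\delta)\}$ has probability at least $1/2$ under $\bar z$. Since $Z_\ell^2$ is the likelihood ratio,
$$\mathbb P_z[E]\ge\mathbb E_{\bar z}\big[Z_\ell^2\,\mathbb I_E\big]\ge\tfrac14\big(\tfrac12-\tfrac14\big)=\tfrac1{16}.$$
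Applying (5) to $z$ gives $(\rho_z^*-\rho_{\bar z}^*-2\delta)/16\le\delta$, which is the second claim. □

Fix $m$ with $4^m\le T$, and put
$$\varepsilon=C'4^{-m(1-\alpha)},\qquad\lambda=1728\cdot4^m\varepsilon .$$
Then $\varepsilon\ge2^{-m}$, and hence $1/\lambda\le\varepsilon$.

**Lemma 3.** *For each $\bar z\in\mathcal Z$ there is $p\in\Delta(\Pi)$ such that*
$$\rho_z^*-\rho_{\bar z}(p)\le(m+19)\varepsilon+\lambda H_p(z,\bar z)\quad\text{for all }z\in\mathcal Z .$$

*Proof.* For $0\le j\le m$, let $\delta_j=2^{m-j}\varepsilon$. Since $\alpha\ge1/2$, we have $\delta_j\ge C'4^{-j(1-\alpha)}$. Let $p^{(j)}$ be given by Lemma 2 with $\ell=4^j$ and $\delta=\delta_j$, and set $p=\sum_jw_jp^{(j)}$. Then
$$\rho_{\bar z}^*-\rho_{\bar z}(p)\le\sum_jw_j\delta_j\le(m+1)\varepsilon .$$

It remains to bound $\Gamma=\rho_z^*-\rho_{\bar z}^*$ when $\Gamma>18\varepsilon$. Let $j$ be the smallest index with $\Gamma>18\delta_j$. Since $\delta_0\ge1$, we have $j\ge1$, and so $\Gamma\le36\delta_j$. Lemma 2 gives
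$$H_p(z,\bar z)\ge\frac{w_j}{24\cdot4^j}\ge\frac{2^{-j-m}}{48}.$$
Therefore $\lambda H_p(z,\bar z)\ge36\delta_j\ge\Gamma$. □

### 5.2 Proof of Proposition 1

We first construct the map $\phi$. In this subsection, $i$ ranges over $\Pi_0$.

**Lemma 4.** *For each $v\in\Delta(\Pi_0)$ there is $\phi(v)\in\Delta(\Pi)$ such that, for every family $(z^i)$ in $\mathcal Z$ and every $\bar z\in\mathcal Z$,*
$$\sum_iv(i)\rho_{z^i}(i)-\rho_{\bar z}(\phi(v))\le(m+19)\varepsilon+\frac1{8\lambda}+\lambda\sum_iv(i)D_{\phi(v)}(z^i\|\bar z).$$

*Proof.* Write $z^v=\sum_iv(i)z^i$. The continuous function
$$\sum_iv(i)\rho_{z^i}(i)-\rho_{z^v}(p)-\lambda\sum_iv(i)H_p(z^i,z^v)$$
is affine in $p$ and concave in the family $(z^i)$. For each family, Lemma 3 at $z^v$ supplies a $p$ that makes it at most $(m+19)\varepsilon$. By the minimax theorem, a single $p=\phi(v)$ does so for all families.

By Pinsker's inequality,
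$$\rho_{z^v}(p)-\rho_{\bar z}(p)\le\sqrt{D_p(z^v\|\bar z)/2}\le\frac1{8\lambda}+\lambda D_p(z^v\|\bar z).$$
Add the two bounds, and use $H_p\le D_p$ together with the identity
$$\sum_iv(i)D_p(z^i\|z^v)+D_p(z^v\|\bar z)=\sum_iv(i)D_p(z^i\|\bar z).\qquad\square$$

The next lemma controls the movement. It uses no property of $\phi$.

**Lemma 5.** *Each $v_{k,j}$ in Algorithm 1 is a probability distribution, and*
$$v_{k,j}\le3u_k\ \text{ coordinatewise},\qquad\sum_jw_jv_{k,j}=u_k .$$
*The movement of Algorithm 1 is at most $(m+1)n2^{-m}$.*

*Proof.* In one round, each coordinate of $u_k$ changes by a factor in $[e^{-\eta},e^\eta]$. Since $0\le k_j-k_{j+1}\le2^j$ and $\eta2^j\le1/4$, we have coordinatewise
$$|u_{k_j}-u_{k_{j+1}}|\le\big(e^{\eta2^j}-1\big)u_{k_j}\le2\eta2^ju_{k_j}\le w_ju_{k_j}.$$
As $c_j\le1$ and $k-k_j<2^j$, it follows that
$$0\le v_{k,j}\le2u_{k_j}\le2e^{1/4}u_k\le3u_k .$$
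The coordinates of $v_{k,j}$ sum to one by construction.

With $c_{-1}=1$, we have $w_jv_{k,j}=c_{j-1}u_{k_j}-c_ju_{k_{j+1}}$. The sum over $j$ telescopes to $u_k$, because $k_0=k$ and $c_m=0$.

Finally, $v_{k,j}$ can differ from $v_{k-1,j}$ only when $2^j$ divides $k$. Such a change moves $p_k$ by at most $w_j$. The movement is thus at most $\sum_jw_jn2^{-j}\le(m+1)n2^{-m}$. □

We now construct the update of $q_k$. The last step of the proof is the minimax argument behind exploration by optimization (Lattimore and György, 2021), in a form close to that of Xu and Zeevi (2023).

**Lemma 6.** *Suppose that $q_k$ is strictly positive. There is a strictly positive probability kernel $Q_k(i|o)$, determined before $o_k$ is seen, such that for all $i\in\Pi_0$ and $z\in\mathcal Z$,*
$$\rho_z(i)-\rho_z(p_k)\le(m+20)\varepsilon+g_k(i)-\langle u_k,g_k\rangle+3\lambda\,\mathbb E_{o\sim M_{z,p_k}}\Big[\ln\frac{Q_k(i|o)}{q_k(i)}\Big]. \tag{7}$$

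*Proof.* Drop the index $k$, and put $\varepsilon'=(m+19)\varepsilon+1/(8\lambda)$. Apply Lemma 4 to each $v_j$ and average with the weights $w_j$. By Lemma 5 and the linearity of $D_p$ in $p$, every family $(z^i)$ and every $\bar z$ satisfy
$$\sum_iu(i)\rho_{z^i}(i)-\rho_{\bar z}(p)\le\varepsilon'+3\lambda\sum_iu(i)D_p(z^i\|\bar z). \tag{8}$$

We transfer (8) from $u$ to an arbitrary $q'\in\Delta(\Pi_0)$. Given a family $(z^i)$, let
$$\bar z=\sum_iq'(i)z^i,\qquad I=\sum_iq'(i)D_p(z^i\|\bar z).$$
Put $\theta_i=\min\{1,q'(i)/u(i)\}$ and $\tilde z^i=\theta_iz^i+(1-\theta_i)\bar z$. Convexity of $D_p$ and nonnegativity of the rewards give
$$u(i)D_p(\tilde z^i\|\bar z)\le q'(i)D_p(z^i\|\bar z),\qquad u(i)\rho_{\tilde z^i}(i)\ge\min\{u(i),q'(i)\}\,\rho_{z^i}(i).$$
Hence (8), applied to $(\tilde z^i)$, yields
$$\sum_iq'(i)\rho_{z^i}(i)-\rho_{\bar z}(p)\le\varepsilon'+3\lambda I+\mathrm{TV}(q',u). \tag{9}$$

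By the definition of $g$, we have $\mathrm{TV}(q,u)=\langle q-u,g\rangle$. The triangle inequality and Pinsker's inequality then give
$$\mathrm{TV}(q',u)\le\langle q'-u,g\rangle+2\,\mathrm{TV}(q',q)\le\langle q'-u,g\rangle+3\lambda\,\mathrm{KL}(q'\|q)+\frac1{6\lambda}. \tag{10}$$

For a strictly positive kernel $Q$, define
$$\Psi=\sum_iq'(i)\Big(\rho_{z^i}(i)-\rho_{z^i}(p)-g(i)+\langle u,g\rangle-3\lambda\,\mathbb E_{o\sim M_{z^i,p}}\Big[\ln\frac{Q(i|o)}{q(i)}\Big]\Big).$$
This function is linear in the vector $(q'(i)z^i)_i$, which ranges over a compact convex set. It is convex and continuous in $Q$.

Fix the vector, and let $Q$ approach the posterior of $i$ given $o$, where $i\sim q'$ and $o\sim M_{z^i,p}$. The averaged logarithmic term tends to $I+\mathrm{KL}(q'\|q)$. By (9) and (10),
$$\inf_Q\Psi\le\varepsilon'+\frac1{6\lambda}<(m+20)\varepsilon .$$
The minimax theorem of Sion (1958) requires only one of the two convex sets to be compact. It gives a single $Q$ with $\Psi\le(m+20)\varepsilon$ for all vectors. Taking $q'$ to be a point mass proves (7). □

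*Proof of Proposition 1.* If $n<\kappa$, a learner that never moves has regret at most $n\le\kappa^{1-\alpha}n^\alpha$. Otherwise choose $m$ with $4^m\le n/\kappa<4^{m+1}$, and run Algorithm 1. By induction, every $q_k$ is strictly positive.

The average of $z_0,\dots,z_{n-1}$ lies in $\mathcal Z$. Hence some $i\in\Pi_0$ has total reward within $n/\sqrt T\le\sqrt n$ of the best policy in $\Pi$. Apply (7) with this $i$ and $z=z_k$, sum over $k$, and take expectations.

The logarithmic terms telescope to $\mathbb E\ln(q_n(i)/q_0(i))\le\ln K$. The distributions $u_k$ are exponential weights for gains $g_k$ in $[0,1]$, so on every path
$$\sum_k\big(g_k(i)-\langle u_k,g_k\rangle\big)\le\frac{\ln K}\eta+\frac{\eta n}8$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The regret is therefore at most
$$\sqrt n+(m+20)n\varepsilon+\frac{\eta n}8+\Big(\frac1\eta+3\lambda\Big)\ln K .$$

Since $2^{-m}\le\varepsilon$ and $4^m\kappa\le n$, this is at most $c(m+1)n\varepsilon$. By Lemma 5, the movement is at most $(m+1)n\varepsilon$. Finally, $\varepsilon\le2C'(\kappa/n)^{1-\alpha}$ and $m+1\le c\ln(2n)$. □

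### 5.3 Proof of Proposition 2

Fix $\pi\in\Pi$ and put $\delta=T^{-2}$. By (1), after $N$ steps of a stationary policy, the law of the state is within $\delta$ of that policy's stationary distribution. Let $s_0<s_1<\dots$ be the marked times. We bound the last two terms of (4).

**Regret at marked times.** Condition on all the coins, which fixes the marked times. Given the history through the preceding marked time, including the learner's randomness, $p_k$ is determined. It is in force throughout $s_k-N,\dots,s_k$. The conditional law of $(x_{s_k},a_{s_k},y_{s_k})$ is thus within $\delta$ of $M_{z_{s_k},p_k}$.

The learner's run can therefore be coupled with a true run of the stationary bandit on $z_{s_0},z_{s_1},\dots$ so that the two agree with probability at least $1-n\delta$. By Lemma 1,
$$\mathbb E\sum_k\big[\rho_{s_k}(\pi)-\rho_{s_k}(p_k)\big]\le R+n^2\delta\le R+1. \tag{11}$$

**From marked times to all times.** Remove the conditioning, and let $t\ge W$. Whether $t$ is marked depends only on $b_{t-2N},\dots,b_t$, and the probability of this event is
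$$\theta=W^{-1}(1-1/W)^{W-1}\ge\frac1{eW}\ge\frac1{9N}.$$
The distribution $\bar p_{t-N}$ is determined by the history through time $t-2N-1$, so it is independent of these coins. Moreover, $\bar p_t=\bar p_{t-N}$ whenever $t$ is marked. The left side of (11) therefore equals
$$\theta\sum_{t=W}^T\mathbb E\big[\rho_t(\pi)-\rho_t(\bar p_{t-N})\big].$$

Each change of distribution falls in at most $N$ of the intervals $(t-N,t]$. Hence $\sum_t\mathrm{TV}(\bar p_{t-N},\bar p_t)\le NV$. Adding the first $2N$ steps, we get
$$\sum_{t=1}^T\mathbb E\big[\rho_t(\pi)-\rho_t(\bar p_t)\big]\le9N(R+1)+NV+2N. \tag{12}$$

**Stationary and actual rewards.** Condition on the coins again. For $k\ge1$, consider the period in which $p_k$ is in force. Condition also on the history through time $s_{k-1}$, which fixes both $p_{k-1}$ and $p_k$.

The period is preceded by $N$ further steps of $\pi_{p_{k-1}}$. The law of its first state is thus within $\delta+\mathrm{TV}(p_{k-1},p_k)$ of the stationary distribution of $\pi_{p_k}$. By (1), this distance does not increase during the period, and it is at most $\delta$ after $N$ steps. In the period of $p_0$, we bound the distance by one for the first $N$ steps and by $\delta$ afterwards. Since rewards lie in $[0,1]$,
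$$\sum_{t=1}^T\mathbb E\rho_t(\bar p_t)-\hat R_T\le N+NV+T\delta. \tag{13}$$

Substituting (12) and (13) into (4), and using $2\tau\le N$, completes the proof. □

### 5.4 Proof of Theorem 3(a)

The claim is trivial if $T<W$. Otherwise, by Proposition 2, it suffices to find an $n$-round learner whose regret and movement are at most $4(Cn)^\gamma$. Let $\ell=\lceil(Cn)^\gamma\rceil$. If $\ell>n$, a learner that never moves will do.

If $\ell\le n$, run $J=\lceil n/\ell\rceil$ copies of a minimax $\ell$-round learner, restarting each copy when it finishes. Choose the average of their current choices $p^{(1)},\dots,p^{(J)}$. On observing $(x,a,y)$, pass it to one copy, selecting copy $j$ with probability proportional to $\mu_{p^{(j)}}(x,a)$. If all these numbers vanish, select any copy. Only one copy changes in each round, so the movement is at most $n/J\le\ell\le2(Cn)^\gamma$.

In the stationary bandit, this is equivalent to drawing $j$ uniformly first and then sampling from $\mu_{p^{(j)}}$. Given these uniform indices, each run faces a fixed sequence. There are at most $n/\ell+J\le4n/\ell$ runs, and by Lemma 1 each has regret at most $C\ell^\alpha$. The total regret is at most $4Cn\ell^{\alpha-1}\le4(Cn)^\gamma$. □

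## A Proofs of Theorems 3(b) and 4

Both proofs use one construction, based on a time-dependent version of potential-based shaping (Ng et al., 1999). In the stationary bandit, the rewards are spread evenly over a block of steps. In the MDP, their expected total is already decided when the block begins.

Let $\mathcal X=\mathcal A=\{-1,1\}^d$ and $\Pi=\Pi_{\rm det}$. Let $U$ be the uniform distribution, and put
$$P(\cdot|x,a)=\Big(1-\frac2\tau\Big)\delta_x+\frac1\tau\,\delta_a+\frac1\tau\,U,$$
where $\delta_x$ is the point mass at $x$. The common component $U/\tau$ gives A1, since $(1-1/\tau)^\tau\le1/e$. For every policy, the stationary law of the state is the average of $U$ and the stationary law of the action.

Fix a block length $\ell\ge\tau$ and a finite set $\mathcal H=-\mathcal H$ of functions $\mathcal X\to[-1,1]$ that contains zero. Write $Uh$ for the mean of $h$ under $U$. For $h\in\mathcal H$, let $\psi_s=\tau(1-s/\ell)h$, and for $0\le s<\ell$ define
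$$\begin{aligned}f_{h,s}(x,a)&=\psi_s(x)-\sum_{x'}P(x'|x,a)\psi_{s+1}(x')\\&=\frac\tau\ell\,h(x)+\Big(1-\frac{s+1}\ell\Big)\big(2h(x)-h(a)-Uh\big).\end{aligned}$$
Then $|f_{h,s}|\le5$. Model $(h,s)$ has the deterministic reward
$$\tfrac12+\tfrac1{12}f_{h,s}(x,a)+\zeta_{h,s}.$$
The constants $\zeta_{h,s}\in[0,1/12]$ are chosen so that different models never produce the same reward. They cancel in the regret, and they ensure that the reward reveals $(h,s)$. Let $\mathcal Z$ be the convex hull of these models.

The function $2h(x)-h(a)-Uh$ has stationary mean zero under every policy. Up to a term that does not depend on $\pi$, the stationary reward of $\pi$ in model $(h,s)$ is therefore
$$\frac{\tau}{24\ell}\sum_{x,a}\mu_\pi(x,a)\,h(a). \tag{14}$$
For every $z\in\mathcal Z$, some policy that always takes the same action is thus optimal. In particular, $K\le2^d$.

The next lemma adapts the staged lower bound of Ben-David et al. (2009).

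**Lemma 7.** *Suppose that for each $\sigma\in\{-1,1\}^d$ and $i\le d$ there is $h_{\sigma,i}\in\mathcal H$ with $h_{\sigma,i}(\sigma)=\sigma_i$, where the function $h_{\sigma,i}$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$. If $J\ge1$ is an integer with $\ell(dJ+1)\le T$, then $L_T\ge\tau d\sqrt J/50$.*

*Proof.* A block with function $h$ consists of the models $(h,0),\dots,(h,\ell-1)$ in this order. Suppose that it starts at time $t$. The potentials telescope, so for any agent
$$\mathbb E\sum_{s=0}^{\ell-1}f_{h,s}(x_{t+s},a_{t+s})=\tau\,\mathbb E\,h(x_t). \tag{15}$$

Start from $U$. Under the constant action $a$, the law of $x_t$ is $\beta_t\delta_a+(1-\beta_t)U$, where $\beta_t=\frac12\big(1-(1-2/\tau)^{t-1}\big)$. For $t>\tau$ we have $\beta_t\ge0.4$.

The adversary plays one block with $h=0$, then $d$ stages of $J$ blocks each, and then $h=0$ until time $T$. Let $\beta_{ij}$ be the value of $\beta_t$ at the start of block $j$ of stage $i$. Draw independent uniform signs $\xi_{ij}$ in advance, and put
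$$S_i=\sum_j\beta_{ij}\xi_{ij},\qquad\sigma_i=\operatorname{sign}S_i,$$
with $\operatorname{sign}0=1$. Block $j$ of stage $i$ uses the function $\xi_{ij}h_{\sigma,i}$.

For any agent, $\xi_{ij}$ is independent of the pair formed by $h_{\sigma,i}$ and the first state of that block. By (15), the agent's total of $f$ has mean zero over the signs.

Given the signs, the constant action $\sigma$ has expected total
$$\tau\sum_{i,j}\xi_{ij}\big(\beta_{ij}\sigma_i+(1-\beta_{ij})\,Uh_{\sigma,i}\big).$$
The mean of this over the signs is $\tau\sum_i\mathbb E|S_i|$. Khintchine's inequality gives $\mathbb E|S_i|\ge(\sum_j\beta_{ij}^2/2)^{1/2}\ge0.4\sqrt{J/2}$. After division by $12$, the average regret is at least $\tau d\sqrt J/50$. Some fixed choice of signs does at least as well for the adversary. □

*Proof of Theorem 3(b).* Let $\mathcal H$ consist of zero and the signed coordinate functions, and let $h_{\sigma,i}$ be the $i$-th coordinate. Put
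$$d=\big\lfloor(CT/(4\tau))^\gamma\big\rfloor,\qquad\ell=\big\lceil\tau d^{1-\alpha}/C\big\rceil .$$
The assumption on $T$ gives $(CT/(4\tau))^\gamma\ge2C^{1/(1-\alpha)}$. Hence $d^{1-\alpha}\ge C$ and $\ell\ge\tau$. Also, $\ell(d+1)\le4\tau d^{2-\alpha}/C\le T$. Lemma 7 with $J=1$ yields
$$L_T\ge\tau d/50\ge\tau^{1-\gamma}(CT)^\gamma/400 .$$

To bound $B_n$, it suffices to consider sequences of the models $(h,s)$, because the regret against a fixed policy is affine in each model. Let the learner use constant policies. It chooses each coordinate of the action with a separate two-expert algorithm, which is updated when the observed $h$ involves that coordinate.

For gains of range one, exponential weights with a decreasing learning rate has regret at most $2\sqrt{n_i}$ after $n_i$ updates (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). By (14), the range here is $\tau/(12\ell)$. Since $\sum_in_i\le n$,
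$$B_n\le\frac{\tau}{6\ell}\sum_i\sqrt{n_i}\le\frac\tau\ell\min\{n,\sqrt{dn}\}\le\frac\tau\ell\,d^{1-\alpha}n^\alpha\le Cn^\alpha.\qquad\square$$

*Proof of Theorem 4.* Order $\mathcal X$ lexicographically. Let $h_\theta(x)=1$ if $x\ge\theta$ and $h_\theta(x)=-1$ otherwise, and let $\mathcal H$ consist of zero and all the functions $\pm h_\theta$. The hypothesis of Lemma 7 holds with $h_{\sigma,i}=h_\theta$ for
$$\theta=(\sigma_1,\dots,\sigma_{i-1},1,-1,\dots,-1).$$
Take $\ell=\tau$ and $J=\lfloor T/(2\tau d)\rfloor\ge T/(4\tau d)$. Then $L_T\ge\sqrt{\tau dT}/100$.

Against a constant model, the learner observes i.i.d. functions $h$. Let it choose the constant action that maximizes their empirical mean. We can write $h(a)$ as a combination, with coefficients $2,-1,-2,1$, of the indicators of four events:

- $h=h_\theta$ for some $\theta\le a$;
- $h=h_\theta$ for some $\theta$;
- $h=-h_\theta$ for some $\theta\le a$;
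- $h=-h_\theta$ for some $\theta$.

As $a$ varies, each of the four families of events is nested. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical frequencies of a nested family, computed from $k$ samples, have expected uniform error at most $\sqrt{\pi/(2k)}$. The empirical mean of $h$ therefore has expected uniform error at most $8/\sqrt k$.

By (14), round $k\ge1$ contributes regret at most $2/(3\sqrt k)$, and round $0$ contributes at most $1/12$. Summing gives $B_n^{\rm iid}\le2\sqrt n$. □
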